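\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\INT}{\mathrm{INT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lmix}{\Lambda_{\mathrm{mix}}}
\newcommand{\Lsl}{\Lambda_{\mathrm{sl}}}

\title{Vertex Averaging and a Short Proof of the Defect-Adjusted Error Bounds for Mixed-Integer Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kryeziu bounded the expected error of a convex approximation of mixed-integer
recourse on a box by a density-variation term plus a slice-mean defect. His
theorem has a total-variation form and a mixed-derivative form. We derive both,
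with the same hypotheses and constants, from one elementary observation. The
fundamental theorem of calculus can be applied to the density from any of the
$2^k$ vertices of a $k$-dimensional box, and the resulting regions of
integration tile the box. No primitives of the residual, boundary traces, or
slicing of $BV$ functions are needed. The proof also strengthens the nonsmooth
version of the theorem, replacing the whole-space extension seminorm by the
mixed variation inside the box.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A two-stage mixed-integer recourse model has the form
$$
\min_{x\in X}\ c^\top x+Q(x),
\qquad
Q(x):=\mathbb E_f[v^{\INT}(x,\omega)],
$$
where $v^{\INT}$ is the value of a mixed-integer linear program and $\omega$
has density $f$ on a box $S\subset\mathbb R^d$. As $Q$ is usually nonconvex,
one substitutes a convex function $\widetilde v$ for $v^{\INT}$. This changes
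the objective at $x$ by $\mathbb E_f[\varphi_x]$, where
$\varphi_x:=\widetilde v(x,\cdot)-v^{\INT}(x,\cdot)$ is the residual.

The main theorem of Kryeziu \cite[Theorem~2.15]{Kryeziu} gives two bounds on
this expectation for an arbitrary bounded residual. Given $k$ coordinate
directions, the residual is split into a part with mean zero along each of
them and a remainder, called the defect. The first part is estimated through
the total variation of $f$, with constant $1/(2k)$, or through a mixed
derivative of $f$, with constant $2^{-k}$. The defect is estimated by its
supremum norm. The purpose of this paper is to give a simpler proof of that
theorem.

\subsection*{A density-first view}

Total-variation bounds for periodic residuals are developed in \cite{RVK}, and
two-dimensional Vitali-variation bounds in \cite{KRU}. For the defect-adjusted
theorem, the only earlier proof we know is the one in \cite{Kryeziu}. It works
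with primitives of the residual, whose size is controlled by a
half-oscillation inequality (Lemma~2.4 there). The total-variation part then
uses the slicing theorem for $BV$ functions and $BV$ integration by parts
(Corollary~2.7). The mixed-derivative part uses two inductions, one to bound an
iterated primitive and one to integrate by parts after checking that the face
traces vanish (Theorem~2.11).

We leave the residual as it is and expand the density. Against a centered
residual, the value of $f$ at a point can be replaced by the oriented integral
of its mixed derivative from any vertex to that point. This gives $2^k$
estimates of the same expectation, over $2^k$ boxes that fit together without
overlap. Their sum is the mixed-derivative bound. One smoothing step removes
the differentiability assumption, and the total-variation bound then follows
from the case $k=1$.

\subsection*{Anchors, duality, and smoothing}

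The ingredients are classical. The expansion at one vertex is the top-order
term of the anchored decomposition \cite{KSWW}, familiar from the
Koksma--Hlawka inequality \cite{AD}. The duality between signed measures with
zero marginals and approximation by sums of functions of fewer variables goes
back to Diliberto and Straus \cite{DS}; see also \cite{Ismailov}. In that
setting, Rivlin and Sibner \cite{RS} obtained the constant $1/4$ for bivariate
functions with nonnegative mixed derivative, and Babaev \cite{Babaev} gave
two-sided estimates in $n$ variables. Our smooth estimate is dual to an
approximation bound of this kind, and we claim no priority for it as a
statement of approximation theory. In one dimension it follows from a variant
of the Gr\"uss inequality \cite{CS}. Combining a dilation with a mollifier is
the standard way to smooth a function on a convex domain.

From \cite{Kryeziu} we keep the splitting of the residual, the averaging over
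directions that produces the factor $1/k$, and the product form of the
sharpness example. None of the cited results is used in the proofs below.

\subsection*{Contributions}

\begin{itemize}
\item We prove both parts of \cite[Theorem~2.15]{Kryeziu} at full strength
from a single inequality, obtained by summing over the vertices of a box.

\item The same inequality contains the nonsmooth bound
\cite[Theorem~2.25]{Kryeziu} and removes its boundary-extension cost.

\item We recover the optimality of the constants, and show that smooth data
can attain the mixed-derivative bound with both of its terms positive.
\end{itemize}

Section~\ref{sec:setup} fixes notation and proves the bounds.
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:sharpness} contains
the sharpness example, on which the bounds do not depend.

\section{Problem setup and vertex-based variation bounds}
\label{sec:setup}

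We use the notation of \cite{Kryeziu}. Let $S=\prod_{i=1}^d[a_i,b_i]$ with
$a_i<b_i$, let $S^\circ$ be its interior, and write
$\mathbb E_f[\varphi]:=\int_S\varphi f$. Fix a nonempty set
$I\subseteq[d]:=\{1,\ldots,d\}$ and put $k:=|I|$. Points of $S$ are written
$\omega=(t,z)$, where
$$
t\in S_I:=\prod_{i\in I}[a_i,b_i],
\qquad
z\in S_{-I}:=\prod_{j\notin I}[a_j,b_j].
$$
For $I=[d]$, the set $S_{-I}$ is a single point of measure one.

\subsection{Coordinate averages and envelopes}

Let $\Pi_i:L^\infty(S)\to L^\infty(S)$ replace a function by its mean over
$\omega_i\in[a_i,b_i]$, the other coordinates being fixed. A function $\psi$
is \emph{centered on $I$} if $\Pi_i\psi=0$ a.e.\ for all $i\in I$. Set
$$
\mathcal P_I:=\prod_{i\in I}(\Id-\Pi_i),
\qquad
\mathcal R_I:=\Id-\mathcal P_I.
$$
The $\Pi_i$ commute by Fubini's theorem, and $\Pi_i(\Id-\Pi_i)=0$. Hence
$\mathcal P_I\varphi$ is bounded and centered on $I$ for every
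$\varphi\in L^\infty(S)$. The two envelopes that appear in the bounds are
$$
\Lmix^I(\psi)
:=\operatorname*{ess\,sup}_{z\in S_{-I}}\int_{S_I}|\psi(t,z)|\,dt,
\qquad
\Lsl^I(\psi):=\max_{i\in I}\Lmix^{\{i\}}(\psi).
$$

\subsection{Variation of the density}

Write $\partial_I:=\prod_{i\in I}\partial_i$. For $f\in L^1(S)$, we say that
\emph{$D_If$ is a finite measure} if there is a finite signed Borel measure
$D_If$ on $S^\circ$ such that
\begin{equation}
\label{eq:distribution}
(-1)^k\int_S f\,\partial_I\zeta=\int_{S^\circ}\zeta\,d(D_If)
\qquad\text{for all }\zeta\in C_c^\infty(S^\circ).
\end{equation}
Every $f\in C^k(\overline S)$ has this property, with
$|D_If|(S^\circ)=\int_S|\partial_If|$. By definition, $f\in BV(S)$ when each
$D_if:=D_{\{i\}}f$ is a finite measure, and then
$$
\TV_I(f;S):=\sum_{i\in I}|D_if|(S^\circ).
$$

\subsection{A single exact centered bound}

\begin{theorem}[Centered bound]
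\label{thm:centered}
Let $\psi\in L^\infty(S)$ be centered on $I$. If $f\in L^1(S)$ and $D_If$ is a
finite measure, then
\begin{equation}
\label{eq:centered}
\left|\int_S\psi f\right|
\le 2^{-k}\,\Lmix^I(\psi)\,|D_If|(S^\circ).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: $f\in C^k(\overline S)$.}
Let $p$ be a vertex of $S_I$. The fundamental theorem of calculus in each of
the $k$ variables gives
$$
\int_p^t\partial_If(s,z)\,ds
=f(t,z)+\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|}f(p_J,t_{I\setminus J},z),
$$
where each $s_i$ runs from $p_i$ to $t_i$, with orientation. Multiply by
$\psi(t,z)$ and integrate over $S$. Every term of the sum drops out: it does
not depend on $t_i$ for $i\in J$, and $\psi$ has integral zero in that
variable. Thus, if $B(p,t)$ is the box with opposite corners $p$ and $t$,
$$
\left|\int_S\psi f\right|
\le\int_S|\psi(t,z)|\int_{B(p,t)}|\partial_If(s,z)|\,ds\,dt\,dz.
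$$
For each $t$, the $2^k$ boxes $B(p,t)$ tile $S_I$. Summing over $p$ therefore
yields
$$
2^k\left|\int_S\psi f\right|
\le\int_{S_{-I}}
\left(\int_{S_I}|\psi(t,z)|\,dt\right)
\left(\int_{S_I}|\partial_If(s,z)|\,ds\right)dz
\le\Lmix^I(\psi)\int_S|\partial_If|.
$$

\emph{Step 2: general $f$.}
Fix a probability density $\eta\in C_c^\infty(S^\circ)$. For
$0<\varepsilon<1/2$, put $r:=1-\varepsilon$ and
$K(\omega,\xi):=\varepsilon^{-d}\eta\bigl((\xi-r\omega)/\varepsilon\bigr)$,
so that $\int_{\mathbb R^d}K(\omega,\xi)\,d\omega=r^{-d}$. For $\omega\in S$,
the function $K(\omega,\cdot)$ is supported in
$r\omega+\varepsilon\operatorname{supp}\eta$, which lies in $S^\circ$ by
convexity. Define $f_\varepsilon\in C^\infty(\overline S)$ by
$$
f_\varepsilon(\omega)
:=\int_SK(\omega,\xi)f(\xi)\,d\xi
=\int_Sf(r\omega+\varepsilon y)\,\eta(y)\,dy.
$$
Then $f_\varepsilon\to f$ in $L^1(S)$ as $\varepsilon\downarrow0$. Indeed, the
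convergence is uniform for $f$ in the dense subspace $C(S)$, and the maps
$f\mapsto f_\varepsilon$ have norm at most $r^{-d}\le2^d$ on $L^1(S)$. Since
$\partial_I^\omega K=(-r)^k\partial_I^\xi K$, the definition
\eqref{eq:distribution} with $\zeta=K(\omega,\cdot)$ gives
$$
\partial_If_\varepsilon(\omega)=r^k\int_{S^\circ}K(\omega,\xi)\,d(D_If)(\xi),
\qquad\text{so}\qquad
\int_S|\partial_If_\varepsilon|\le r^{k-d}\,|D_If|(S^\circ).
$$
Apply Step~1 to $f_\varepsilon$ and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The defect-adjusted bounds}

Parts (i) and (ii) of the next statement are \cite[Theorem~2.15]{Kryeziu}.

\begin{theorem}[Defect-adjusted bounds]
\label{thm:main}
Let $f$ be a probability density on $S$ and let $\varphi\in L^\infty(S)$.
\begin{enumerate}
\item[\emph{(i)}] If $f\in BV(S)$, then
\begin{equation}
\label{eq:tv}
|\mathbb E_f[\varphi]|
\le\frac1{2k}\,\Lsl^I(\mathcal P_I\varphi)\,\TV_I(f;S)
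+\|\mathcal R_I\varphi\|_{L^\infty(S)}.
\end{equation}

\item[\emph{(ii)}] If $f\in C^k(\overline S)$, then
\begin{equation}
\label{eq:mixed}
|\mathbb E_f[\varphi]|
\le2^{-k}\,\Lmix^I(\mathcal P_I\varphi)\int_S|\partial_If|
+\|\mathcal R_I\varphi\|_{L^\infty(S)}.
\end{equation}

\item[\emph{(iii)}] More generally, if $D_If$ is a finite measure, then
\eqref{eq:mixed} holds with $|D_If|(S^\circ)$ in place of
$\int_S|\partial_If|$.
\end{enumerate}
The defect $\mathcal R_I\varphi$ vanishes exactly when $\varphi$ is centered
on $I$.
\end{theorem}

\begin{proof}
Put $\psi:=\mathcal P_I\varphi$. As $f$ is a probability density,
$$
|\mathbb E_f[\varphi]|
\le|\mathbb E_f[\psi]|+\|\mathcal R_I\varphi\|_{L^\infty(S)}.
$$
Theorem~\ref{thm:centered} now gives (ii) and (iii). For (i), apply it with
each singleton $\{i\}\subseteq I$ in place of $I$ to get
$$
|\mathbb E_f[\psi]|\le\tfrac12\,\Lsl^I(\psi)\,|D_if|(S^\circ),
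$$
and average over $i\in I$. Finally, $\mathcal R_I\varphi=0$ makes
$\varphi=\psi$ centered. Conversely, each factor of $\mathcal P_I$ fixes a
centered $\varphi$.
\end{proof}

Taking $\varphi=\varphi_x$ bounds the error in the first-stage objective. For
$I=[d]$, the integral in \eqref{eq:mixed} is the Vitali variation of the smooth
density $f$.

\begin{remark}[No boundary-extension cost]
\label{rem:extension}
The nonsmooth bound \cite[Theorem~2.25]{Kryeziu} is stated with
$V_I^{\mathrm{ext}}(f;S)$, the infimum of $|D_I\bar f|(\mathbb R^d)$ over
extensions $\bar f\in L^1(\mathbb R^d)$ of $f$ whose mixed derivative is a
finite measure on $\mathbb R^d$. Any such measure restricts to $D_If$ on
$S^\circ$, so
$$
|D_If|(S^\circ)\le V_I^{\mathrm{ext}}(f;S).
$$
Part (iii) therefore implies that bound. The inequality can be strict. The
uniform density on $[0,1]$ has interior variation $0$, whereas every integrable
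extension has variation at least $2$.
\end{remark}

\subsection{Optimality and attainment of the constants}

Optimality of the individual coefficients is due to Kryeziu
\cite[Theorem~2.22]{Kryeziu}. If the residual in his example is made to vanish
wherever a marginal density changes, the mixed-derivative bound becomes an
equality.

\begin{proposition}[Simultaneous sharpness]
\label{prop:sharp}
There are numbers $\rho\in(0,1]$ arbitrarily close to $1$ with the following
property. For every $\beta\ge0$, there are a smooth probability density $f$ and
a smooth residual $\varphi$ on $S$ such that
$$
\mathbb E_f[\varphi]=\rho^k+\beta,
\qquad
\mathcal R_I\varphi\equiv\beta,
$$
and the right-hand sides of \eqref{eq:tv} and \eqref{eq:mixed} equal
$\rho+\beta$ and $\rho^k+\beta$, respectively. In particular, none of the
coefficients $1/(2k)$, $2^{-k}$, and $1$ can be lowered.
\end{proposition}

\begin{proof}
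The pair is constructed in Appendix~\ref{app:sharpness}. For the two variation
coefficients, take $\beta=0$ and let $\rho\to1$. For the defect coefficient,
let $\beta\to\infty$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The total-variation, smooth mixed-derivative, and nonsmooth mixed-derivative
bounds of \cite{Kryeziu} all follow from the single inequality
\eqref{eq:centered}. Centering allows the density to be expanded from any
vertex, and the constant $2^{-k}$ is the reciprocal of the number of vertices.
Because the smoothing takes place inside the box, the bounds involve only the
interior variation of the density.

\appendix

\section{Details for the sharpness example}
\label{app:sharpness}

Fix $0<\delta<1/4$. Choose a nonincreasing $g\in C^\infty(\mathbb R)$ equal to
$1$ on $(-\infty,\frac12-\delta]$ and to $0$ on $[\frac12+\delta,\infty)$.
Choose a smooth $\theta_0\ge0$ supported in $[0,\frac12-\delta]$, with maximum
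$1$ and integral $m\ge\frac12-2\delta$. Put
$$
\theta(\tau):=\theta_0(\tau)-\theta_0(1-\tau),
\qquad
G:=\int_0^1g,
\qquad
\rho:=\frac mG.
$$
Then $\int\theta=0$, $\int|\theta|=2m$, $\int\theta g=m$, and
$\max|\theta|=1$. Since
$$
\tfrac12-2\delta\le m\le\tfrac12-\delta\le G\le\tfrac12+\delta,
$$
we have $0<\rho\le1$, and $\rho\to1$ as $\delta\downarrow0$.

Let $w:=\min_{i\in I}(b_i-a_i)$ and $\tau_i:=(\omega_i-a_i)/w$, and define
$$
f(\omega):=\frac1{|S_{-I}|}\prod_{i\in I}\frac{g(\tau_i)}{wG},
\qquad
\psi(\omega):=\prod_{i\in I}\theta(\tau_i),
\qquad
\varphi:=\psi+\beta.
$$
Here $f$ is a smooth probability density and $\psi$ is centered on $I$, so
$\mathcal P_I\varphi=\psi$ and $\mathcal R_I\varphi\equiv\beta$. Fubini's
theorem gives $\mathbb E_f[\psi]=\rho^k$ and
$$
\Lsl^I(\psi)=2mw,
\qquad
\TV_I(f;S)=\frac k{wG},
\qquad
\Lmix^I(\psi)=(2mw)^k,
\qquad
\int_S|\partial_If|=\frac1{(wG)^k}.
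$$
The variation terms in \eqref{eq:tv} and \eqref{eq:mixed} are therefore $\rho$
and $\rho^k$, as stated in Proposition~\ref{prop:sharp}.

\end{document}
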